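# Fast Deterministic Sparsification and Gap-Free Low-Rank Approximation of Nonnegative Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioning for noisy separable nonnegative matrix factorization needs a rank-$k$ approximation of the input. Mizutani and Tanaka compute one deterministically, by subspace iteration from columns chosen by the successive projection algorithm. Their error bound requires the input to be separable up to small noise. They asked for a bound under weaker conditions, and for a bound that does not involve a gap between singular values.

We give a deterministic starting subspace that has a gap-free bound for every nonnegative $d\times m$ matrix $A$. It yields a rank-$k$ approximation $B$ with $\|A-B\|_2^2\le\sigma_{k+1}^2+\varepsilon\sigma_1^2$ in $\widetilde O(dm(k+\varepsilon^{-5}))$ arithmetic operations. Given a bound $\kappa\ge\sigma_1/\sigma_k$, relative error $1+\varepsilon$ costs $\widetilde O(dm(k+\kappa^{10}\varepsilon^{-5}))$. For $z$ nonzero entries and any fixed $\delta>0$, the cost falls to $O(z^{1+\delta}\log(2/\varepsilon))$ if $k$ and $\kappa$ are bounded and $\sigma_k/\sigma_{k+1}$ exceeds a constant depending on $\kappa$ and $\delta$. The main tool is a fast deterministic method for signing the edges of a graph. It also constructs $(1+\varepsilon)$-spectral sparsifiers with $n^{1+o(1)}$ edges in deterministic almost linear time, for $n$-vertex graphs with polynomially bounded integer weights and $\varepsilon=n^{-o(1)}$.

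## 1 Introduction

A nonnegative matrix is *separable* with factorization rank $k$ if it equals $F[I,H]\Pi$, where $F$ has $k$ columns, $F$ and $H$ are nonnegative, and $\Pi$ is a permutation matrix. The successive projection algorithm (SPA) approximately recovers $F$ from a noisy copy $A$ of such a matrix. Preconditioning improves its robustness [3, 14], but the preconditioner is built from a truncated singular value decomposition (SVD) of $A$. For $A\in\mathbb R^{d\times m}$ with $d\le m$, the classical SVD takes $O(d^2m)$ operations.

Randomized subspace iteration avoids this cost. It multiplies a Gaussian sketch of $A$ by $(AA^\top)^q$. With $q=O(\varepsilon^{-1}\log m)$, its error is at most $(1+\varepsilon)\sigma_{k+1}$ with good probability, where $\sigma_i$ is the $i$th largest singular value of $A$ [16, 20, 26]. This bound is *gap-free*: it holds however close $\sigma_k$ is to $\sigma_{k+1}$.

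Mizutani and Tanaka [19] replaced the sketch by $k$ columns of $A$ selected by SPA. Their algorithm is deterministic, and it is provably accurate when $A$ is separable up to small noise. They asked what can be proved for more general matrices, and whether there is a gap-free bound. Section 3 shows that their start cannot have such a bound on all nonnegative matrices. This leaves the following problem.

**Problem 1.** Given an arbitrary nonnegative $A\in\mathbb R^{d\times m}$, deterministically find a starting subspace with a gap-free error bound, at a cost close to $dmk$.

Every fixed subspace of dimension less than $d$ is orthogonal to some possible singular vector. Iterating from all $d$ coordinate vectors is safe, but it is affordable only when the matrix is sparse. We therefore replace $AA^\top$ by a sparse matrix, and most of the paper concerns how to do this quickly without random sampling.

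### 1.1 Algorithms and Contributions

The first contribution is an algorithm for Problem 1 (Theorem 1). It attains squared error $\sigma_{k+1}^2+\varepsilon\sigma_1^2$ in $\widetilde O(dm(k+\varepsilon^{-5}))$ operations, with no assumption on separability, noise or gaps. It attains relative error $1+\varepsilon$ at a cost that also depends polynomially on a given bound for $\sigma_1/\sigma_k$.

The second contribution concerns inputs with few nonzero entries, say $z$ (Theorem 2). Suppose that $k$ and $\sigma_1/\sigma_k$ are bounded and that $\delta>0$ is fixed. Then a sufficiently large constant gap allows relative error $1+\varepsilon$ in $O(z^{1+\delta}\log(2/\varepsilon))$ operations. The required gap does not grow with the dimensions.

The third contribution is the sparsification method behind both results (Theorem 3). It halves a graph by signing its edges. We bound the norm of the signed graph using an explicit list of closed walks of almost linear size, and then choose the signs greedily. This also gives a deterministic almost linear time construction of $(1+\varepsilon)$-spectral sparsifiers with $n^{1+o(1)}$ edges, for polynomially bounded integer weights and $\varepsilon=n^{-o(1)}$ (Corollary 1). To our knowledge, earlier deterministic constructions of that speed had approximation factor $n^{o(1)}$ [10].

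The results are theoretical. The constants are large, and we report no experiments. Matrices with entries of both signs are not covered.

Section 2 fixes notation and recalls standard tools. Section 3 reviews earlier algorithms, and Section 4 states the results. Section 5 treats graph sparsification, and Section 6 applies it to low-rank approximation. Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Notation and Definitions

We write $\|\cdot\|$ for the spectral norm, $\mathbf 1$ for the all-ones vector and $e_u$ for the $u$th unit vector. Inequalities between vectors are entrywise. The notation $\pm X\preceq Y$ means that $Y-X$ and $Y+X$ are positive semidefinite. For a symmetric nonnegative matrix $G$, let $D_G=\operatorname{diag}(G\mathbf 1)$. Graphs are simple and unweighted unless stated otherwise, and we identify a graph with its adjacency matrix.

As in [19], costs count operations in exact arithmetic. We include comparisons and roots, and we do not analyze rounding errors. Sparse matrices are stored as lists of nonzero entries. The notation $\widetilde O$ hides powers of logarithms of the dimensions and of the inverse accuracy parameters. The symbol $\log$ denotes the base-2 logarithm.

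### 2.2 Low-Rank Approximations

We set $\sigma_i(X)=0$ when $i$ exceeds the rank of $X$, and use $|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|$ without comment. For a symmetric matrix $Y$, an orthogonal projection $P$ and an integer $t\ge1$,
$$\|(I-P)Y\|\le\|(I-P)Y^t\|^{1/t}.\tag{1}$$
Indeed, Jensen's inequality gives $(x^\top Y^2x)^t\le x^\top Y^{2t}x$ for every unit vector $x$ in the range of $I-P$.

**Lemma 1.** *Let $Y\in\mathbb R^{r\times r}$ be symmetric with $y$ nonzero entries, and let $0<\gamma\le1$. In $O(r(y+r)\gamma^{-1}\log r+r^2k)$ operations we can find $Q$ with at most $k$ orthonormal columns such that $\|(I-QQ^\top)Y\|\le(1+\gamma)\sigma_{k+1}(Y)$.*

*Proof.* If $k\ge r$, take $Q=I$. Otherwise we use the strong rank-revealing QR algorithm of Gu and Eisenstat [15], which is SPA with additional column exchanges. With its parameter set to $\sqrt r$, it selects at most $k$ columns of any $Z\in\mathbb R^{r\times r}$ in $O(r^2k)$ operations. The projection $P$ onto their span satisfies
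$$\|(I-P)Z\|\le\sqrt{1+rk(r-k)}\,\sigma_{k+1}(Z)\le r^2\sigma_{k+1}(Z).$$
Apply it to $Z=Y^t$ with $t=\lceil 2\ln r/\ln(1+\gamma)\rceil$, formed one column at a time, and use (1). ∎

The next lemma is the usual analysis of subspace iteration [16, 19]. The Appendix contains a proof.

**Lemma 2.** *Let $Q_0$ have at most $k$ orthonormal columns. Let $P_q$ be the orthogonal projection onto the range of $(AA^\top)^qQ_0$, and let $\rho_q=\|(I-P_q)A\|$.*

*(a) $\rho_q\le\rho_0$ for all $q\ge0$.*

*(b) If $\sigma_k>0$, $\rho_0^2\le\sigma_k^2/2$ and $q\ge1$, then $\rho_q^2\le\sigma_{k+1}^2\bigl(1+(\sigma_{k+1}/\sigma_k)^{4q-2}\bigr)$.*

We also use the Schatten norm $\|X\|_{(p)}=(\sum_i\sigma_i(X)^p)^{1/p}$.

**Lemma 3** (Ball, Carlen and Lieb [2]). *For $p\ge2$,*
$$\Bigl(\tfrac12\|X+Y\|_{(p)}^p+\tfrac12\|X-Y\|_{(p)}^p\Bigr)^{2/p}\le\|X\|_{(p)}^2+(p-1)\|Y\|_{(p)}^2.$$

## 3 Earlier Deterministic Algorithms

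### 3.1 SPA Based Approximation

SPA repeatedly selects a column of largest norm and projects all columns onto its orthogonal complement. Let $A(\mathcal I)$ consist of the $k$ selected columns. The algorithm of [19] projects $A$ onto the range of $(AA^\top)^qA(\mathcal I)$.

Theorem 3 of [19] concerns $A=F[I,H]\Pi+N$, where $F$ has rank $k\ge2$ and the columns of $H$ sum to at most one. It shows that the error is close to $\sigma_{k+1}$ for $q\ge1$, provided that $\|N\|$ is below a small constant times $\sigma_k(F)^3/(\sqrt k\,\sigma_1(F)^2)$.

Some such hypothesis is necessary for this start. For $m\ge k+4$, consider
$$A=\begin{bmatrix}2I_k&0\\0&\mathbf 1^\top\end{bmatrix}\in\mathbb R_+^{(k+1)\times m}.$$
SPA selects the first $k$ columns, whose span is invariant under $AA^\top$. For every $q$ the error is $\sigma_1=\sqrt{m-k}$, although $\sigma_{k+1}=2$.

### 3.2 Other Approaches

Sparsifying before computing a low-rank approximation goes back to Achlioptas and McSherry [1], who sample entries at random. The closest deterministic methods are the following.

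- (*Pivoted QR* [13, 15]) The cost is $O(dmk)$. The worst-case ratio of the error to $\sigma_{k+1}$ grows with the dimensions.

- (*Frequent Directions* [12]) A sketch of size $\ell>k$ costs $O(dm\ell)$ and gives squared error at most $\sigma_{k+1}^2+\sum_{i>k}\sigma_i^2/(\ell-k)$. For a $\sqrt d$-regular graph on $d$ vertices and fixed $k$, making the last term a small constant times $\sigma_1^2$ costs order $d^{2.5}$. Iterating from all coordinate vectors costs at least as much. Theorem 1 needs $\widetilde O(d^2)$.

- (*Universal sparsifiers* [5]) A fixed sampling pattern approximates symmetric $n\times n$ matrices with entries in $[-1,1]$. The error is $\varepsilon$ times the larger of $n$ and the nuclear norm, which can be far larger than $\varepsilon\sigma_1$.

- (*Graph sparsifiers* [4, 10, 27]) The algorithms of [4, 27] achieve factor $1+\varepsilon$ with $O(n/\varepsilon^2)$ edges, but their running times are far from linear. The algorithm of [10] takes almost linear time and achieves factor $n^{o(1)}$.

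## 4 A Deterministic Start for Subspace Iteration

For a nonnegative matrix $X$, a *$\gamma$-substitute for $XX^\top$* is a symmetric nonnegative matrix $Y$ with $\|Y-XX^\top\|\le\gamma\|X\|^2$.

**Proposition 1.** *Let $X$ be nonnegative with $r$ rows and $z$ nonzero entries, and let $0<\gamma\le1/2$. A $\gamma$-substitute for $XX^\top$ can be computed deterministically with either of the following bounds.*

*(a) It has $\widetilde O(r\gamma^{-3})$ nonzero entries, and the cost is $\widetilde O((z+r^2)\gamma^{-5})$.*

*(b) For any integer $L\ge1$, it has at most $r^{1+1/L}\Lambda$ nonzero entries, and the cost is at most $(z+r)\Lambda$. Here $\Lambda=(\gamma^{-1}\log(z+r+1))^{O(4^L)}$.*

From now on, $A\in\mathbb R_+^{d\times m}$ has $z$ nonzero entries, and $1\le k\le d$. After deleting zero rows and columns and transposing if necessary, we may assume $d\le m\le z$. In particular, $z+d^2\le2dm$.

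> **Algorithm 1** (Deterministic rank-$k$ approximation)
>
> Input: $A$, $k$, an integer $q\ge0$ and $0<\gamma\le1/2$.
>
> 1. Compute a $\gamma$-substitute $Y$ for $AA^\top$ by Proposition 1(a).
> 2. Apply Lemma 1 to $Y$, and call the result $Q_0$.
> 3. Compute an orthonormal basis $Q$ for the range of $(AA^\top)^qQ_0$.
> 4. Return $B=Q(Q^\top A)$ in factored form.

**Theorem 1.** *Algorithm 1 takes $\widetilde O((z+d^2)\gamma^{-5})+O((z+d^2)k(q+1))$ operations. For every nonnegative $A$, its output has rank at most $k$ and satisfies (a) and (b).*

*(a) $\|A-B\|^2\le\sigma_{k+1}^2+4\gamma\sigma_1^2$.*

*(b) Let $0<\varepsilon\le1$ and $\sigma_1\le\kappa\sigma_k$. If $\gamma\le\varepsilon/(16\kappa^2)$ and $q\ge1+\log(1/\varepsilon)$, then $\|A-B\|^2\le(1+\varepsilon)\sigma_{k+1}^2$.*

For sparse inputs, the term $d^2$ dominates the cost. A gap that is independent of the dimensions removes it.

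**Theorem 2.** *For every $\delta>0$ there are a constant $K$ and a deterministic algorithm with the following property. Its input is a nonnegative $A$, a rank $k$, and numbers $\kappa\ge2$ and $0<\varepsilon\le1$ such that*
$$\sigma_1\le\kappa\sigma_k,\qquad \sigma_{k+1}\le\kappa^{-K}\sigma_k.$$
*In $O(z^{1+\delta}(k\kappa)^K\log(2/\varepsilon))$ operations it returns, in factored form, a matrix $B$ of rank at most $k$ with $\|A-B\|^2\le(1+\varepsilon)\sigma_{k+1}^2$. The implied constant depends only on $\delta$.*

Proposition 1 rests on the following result about graphs.

**Theorem 3.** *Let $G$ have $n\ge2$ vertices and $z$ edges, and let $0<\varepsilon\le1/2$. We can deterministically compute a subgraph $\widetilde G$ with positive edge weights such that*
$$\pm(\widetilde G-G)\preceq\varepsilon D_G,\qquad |\widetilde G\mathbf 1-G\mathbf 1|\le\varepsilon G\mathbf 1,$$
*with either of the following bounds.*

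*(a) It has $\widetilde O(n\varepsilon^{-3})$ edges, and the cost is $\widetilde O(n^2\varepsilon^{-5})$.*

*(b) For any integer $L\ge1$, it has at most $n^{1+1/L}\Lambda$ edges, and the cost is at most $(z+n)\Lambda$. Here $\Lambda=(\varepsilon^{-1}\log n)^{O(4^L)}$.*

Let $\mathcal L_G=D_G-G$ denote the Laplacian.

**Corollary 1.** *Let $G$ have $n$ vertices and $z$ edges with positive integer weights at most $n^{O(1)}$. Let $\varepsilon\le1/2$ satisfy $\varepsilon=n^{-o(1)}$. In $(z+n)n^{o(1)}$ operations we can deterministically compute a reweighted subgraph $\widetilde G$ with at most $n^{1+o(1)}$ edges such that*
$$(1-\varepsilon)\mathcal L_G\preceq\mathcal L_{\widetilde G}\preceq(1+\varepsilon)\mathcal L_G.$$

## 5 Deterministic Sparsification

A *signing* $s$ of $G$ assigns $\pm1$ to each edge. Let $G_s$ be the signed adjacency matrix. We call $s$ *$\tau$-balanced* if
$$\pm G_s\preceq\tau D_G\qquad\text{and}\qquad|G_s\mathbf 1|\le\tau G\mathbf 1.$$
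Both conditions are additive, so $\tau$-balanced signings of edge-disjoint graphs combine into a $\tau$-balanced signing of their union.

Signings of small norm were studied by Bilu and Linial [6], and sparsification by repeated signing is a known scheme; see [21]. Our task is to find the signs quickly. Throughout this section, $G$ has $n\ge2$ vertices and $0<\tau\le1/2$.

### 5.1 Signing in Quadratic Time

A Schatten norm of a sparse matrix is cheap to evaluate if the matrix has few rows. We therefore cut the graph into bipartite pieces with one small side. The denser the graph is, the smaller that side can be.

**Proposition 2.** *In $\widetilde O(n^2\tau^{-5})$ operations we can set aside $O(n\tau^{-3}\log n)$ edges of $G$ and find a $\tau$-balanced signing of the remaining graph.*

*Proof.* Let $p$ be the least even integer with $p\ge\log n$. Let $C$ be the least power of two with $C\ge32p/\tau^2$, and let $h=\lceil C/\tau\rceil$. Suppose that $z\ge8nh$ edges are still unsigned. We show how to sign at least a quarter of them. After $O(\log n)$ repetitions fewer than $8nh$ edges remain, and these are set aside.

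A greedy cut gives a bipartite subgraph with sides $U,V$ that contains at least $z/2$ of the unsigned edges. Put $b=\lfloor z/(8nh)\rfloor$, so that $1\le b\le n$. Divide $U$ into $b$ blocks, each of size at most $2n/b\le32n^2h/z$. A *piece* consists of the edges between one block and $V$.

Within each piece, repeatedly remove a vertex of degree less than $h$ together with its edges. This removes at most $h(n+bn)\le z/4$ edges in total, and they stay unsigned. We sign all the edges left in the pieces.

Fix a piece, and let $d_u\ge h$ be its degrees. The edges of a bipartite graph can be split in linear time into two classes whose degrees differ by at most one at each vertex, by alternating along the trails of an Euler partition [11]. Repeating this gives $C$ classes, in each of which $u$ has degree $\lfloor d_u/C\rfloor$ or $\lceil d_u/C\rceil$.

Let $N_j$ be the rectangular matrix with entry $(d_ud_v)^{-1/2}$ for each edge $uv$ of class $j$, where $u\in U$ and $v\in V$. Each class degree is at most $2d_u/C$, so Cauchy–Schwarz gives $\|N_j\|\le2/C$. Hence $Y_j=N_{2j-1}-N_{2j}$ satisfies
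$$\|Y_j\|_{(p)}\le n^{1/p}\|Y_j\|\le8/C.$$

Choose $s_1,\dots,s_{C/2}\in\{\pm1\}$ in order, each minimizing the Schatten $p$-norm of the current partial sum of $\sum_j s_jY_j$. By Lemma 3,
$$\Bigl\|\sum_j s_jY_j\Bigr\|^2\le(p-1)\cdot\frac C2\cdot\frac{64}{C^2}\le\tau^2.$$
Give sign $s_j$ to class $2j-1$ and sign $-s_j$ to class $2j$. The last display is the first balance condition for the piece. The signed degree of $u$ is at most $C/2\le\tau d_u$ in absolute value, which is the second.

Each choice compares two values of the form $\operatorname{tr}((XX^\top)^{p/2})$. If the piece has $z'$ edges and $r$ vertices in $U$, one such value costs $O(prz')$, by multiplying each of the $r$ unit vectors. The total over all choices and pieces is $O(Cp\,(n^2h/z)\,z)=\widetilde O(n^2\tau^{-5})$. ∎

### 5.2 Signing in Almost Linear Time

The next construction evaluates no matrix norm. Cauchy–Schwarz bounds a signed graph in terms of its two-step walks, and it suffices to keep a few walks whose endpoints lie in the same block of a partition. The blocks shrink by a factor $n^{1/L}$, while the number of walks grows by a factor independent of $n$. After $L$ steps only closed walks remain.

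Repeated Cauchy–Schwarz is familiar from quasirandomness [9], and the grouping by labels resembles the algorithm of Blum, Kalai and Wasserman [7]. Short cycles were used for randomized sparsification in [8]. The last step is a balancing game in the style of Spencer [23].

**Proposition 3.** *Let $G$ have $z$ edges and let $L\ge1$ be an integer. Put*
$$R=\lceil4/\tau\rceil,\qquad\Gamma=R^{4^{L+1}},\qquad h=\Gamma n^{1/L}\ln(4n).$$
*In $\widetilde O(\Gamma(z+n))$ operations we can set aside at most $nh$ edges and find a $\tau$-balanced signing of the remaining graph.*

*Proof.* Repeatedly remove a vertex of degree less than $h$, and set its edges aside. We may then assume that $G$ is nonempty and that all its degrees $d_u$ are at least $h$. Put $b=\lceil n^{1/L}\rceil$, and label the vertices by distinct words in $\{1,\dots,b\}^L$. Define
$$C_\ell=R^{4^{\ell+1}},\qquad \Pi_\ell=\prod_{i<\ell}C_i,\qquad \mu_\ell=2^{\ell+1}\Pi_\ell,\qquad \tau_\ell=4R^{-2^\ell}.$$
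Then $\tau_0\le\tau$, and for $0\le\ell<L$,
$$\tau_\ell^2=4\tau_{\ell+1},\qquad bC_\ell\le h,\qquad \mu_\ell/C_\ell\le\tau_{\ell+1}.\tag{2}$$
For the last inequality put $j=\ell+1$. Since $R\ge8$, we have $\log_R\mu_\ell\le(j+4^j)/3\le4^j-2^j$.

*Step 1: lists of arcs.* An *arc* is a triple $(u,v,T)$ consisting of a tail $u$, a head $v$ and a nonempty set $T$ of edges. We build multisets of arcs $\mathcal A_0,\dots,\mathcal A_L$ that do not depend on the signs. For each edge $uv$, the list $\mathcal A_0$ contains $(u,v,\{uv\})$ and $(v,u,\{uv\})$.

Given $\mathcal A_\ell$, sort its arcs into buckets according to the tail and to letter $\ell+1$ of the head's label. Cut each bucket into groups of size $C_\ell$, with at most one smaller group. For each ordered pair $(u,v,T),(u,v',T')$ in a group with $T\ne T'$, put $(v,v',T\triangle T')$ into $\mathcal A_{\ell+1}$. Here $\triangle$ denotes symmetric difference.

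Each list is invariant under reversing all arcs. The following hold for $\mathcal A_\ell$.

1. The labels of the two ends of an arc agree in their first $\ell$ letters, and $|T|\le2^\ell$.
2. At most $\Pi_\ell d_u$ arcs have tail $u$, and the same number have head $u$.
3. Each edge belongs to $T$ for at most $\mu_\ell$ arcs.

Property 1 follows by induction from the choice of buckets. For Property 2, an arc with head $v$ is the first member of at most $C_\ell$ pairs, and all new arcs with tail $v$ arise in this way. For Property 3, an edge of $T\triangle T'$ lies in $T$ or $T'$, and each arc belongs to at most $2C_\ell$ pairs.

*Step 2: comparing consecutive lists.* For a signing $s$, let $s_T$ be the product of the signs in $T$. Define
$$M_\ell=\frac1{\Pi_\ell}\sum_{(u,v,T)\in\mathcal A_\ell}s_T\,e_ue_v^\top,\qquad \nu_\ell=\max_{x^\top D_Gx=1}|x^\top M_\ell x|.$$
Thus $M_0=G_s$. We claim that every signing satisfies
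$$\nu_\ell^2\le2(\nu_{\ell+1}+\tau_{\ell+1}),\qquad 0\le\ell<L.\tag{3}$$

Let $x^\top D_Gx=1$. For a group $g$ of $\mathcal A_\ell$ with tail $u(g)$, put $y_g=\sum_{(u,v,T)\in g}s_Tx_v$. Then $x^\top M_\ell x=\Pi_\ell^{-1}\sum_gx_{u(g)}y_g$, so
$$(x^\top M_\ell x)^2\le\Bigl(\frac{C_\ell}{\Pi_\ell}\sum_gx_{u(g)}^2\Bigr)\Bigl(\frac1{\Pi_{\ell+1}}\sum_gy_g^2\Bigr).$$
By Property 2 and (2), the number of groups with tail $u$ is at most $\Pi_\ell d_u/C_\ell+b\le2\Pi_\ell d_u/C_\ell$. The first factor is therefore at most $2$.

Expand the squares in the second factor. Since $s_Ts_{T'}=s_{T\triangle T'}$, the pairs with $T\ne T'$ contribute exactly $x^\top M_{\ell+1}x$. Because $T$ is nonempty, Property 3 shows that each arc has at most $\mu_\ell$ partners with $T'=T$, including itself. Using $x_vx_{v'}\le(x_v^2+x_{v'}^2)/2$, these pairs contribute at most
$$\frac{\mu_\ell}{\Pi_{\ell+1}}\sum_{(u,v,T)\in\mathcal A_\ell}x_v^2\le\frac{\mu_\ell}{C_\ell}\le\tau_{\ell+1}.$$
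This proves (3).

By (2) and (3), $\nu_{\ell+1}\le\tau_{\ell+1}$ implies $\nu_\ell\le\tau_\ell$. Hence $\nu_L\le\tau_L$ implies $\pm G_s\preceq\tau D_G$. By Property 1, $M_L$ is diagonal. It therefore suffices to find signs such that, for every vertex $u$,
$$\Bigl|\sum_{(u,u,T)\in\mathcal A_L}s_T\Bigr|\le\tau_L\Pi_Ld_u,\qquad \Bigl|\sum_{v:\,uv\in G}s_{uv}\Bigr|\le\tau_Ld_u.\tag{4}$$

*Step 3: choosing the signs.* Let $F$ range over the first sums in (4), divided by $\mu_L$, and over the second sums. There are at most $2n$ of them. Put $N_F=\Pi_Ld_u/\mu_L=d_u/2^{L+1}$ in the first case, and $N_F=d_u$ in the second.

Number the edges, and collect the terms of $F$ according to their highest-numbered edge. This gives $F=\sum_is_ic_{F,i}$, where $c_{F,i}$ depends only on $s_1,\dots,s_{i-1}$. Properties 2 and 3 give
$$|c_{F,i}|\le1,\qquad\sum_i|c_{F,i}|\le N_F.$$
With $\theta=\tau_L/2$, define
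$$\Phi_i=\sum_F\Bigl(\prod_{j\le i}(1+\theta s_jc_{F,j})+\prod_{j\le i}(1-\theta s_jc_{F,j})\Bigr).$$
The average of $\Phi_i$ over the two values of $s_i$ is $\Phi_{i-1}$. Choose the signs in order so that $\Phi_i\le\Phi_{i-1}$.

All the products are positive, so each final product is at most $\Phi_0\le4n$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
$$\theta|F|\le\ln(4n)+\theta^2N_F.$$
The choice of $h$ ensures $N_F\ge h/2^{L+1}\ge\theta^{-2}\ln(4n)$. Therefore $|F|\le2\theta N_F=\tau_LN_F$, which is (4).

*Cost.* Each list has at most $2z\Pi_L\le2z\Gamma^{1/3}$ arcs, each arc stores at most $2^L$ edges, and $L2^L\le\Gamma^{2/3}$. The choice of $s_i$ involves only the sums $F$ that have a term whose highest-numbered edge is $i$. Thus Step 3 processes each term once, and the stated cost follows. ∎

### 5.3 From Signings to Sparsifiers

**Proof of Theorem 3.** Put $J=\lceil5\log n\rceil$, $\tau=\varepsilon/(2J)$ and $G_0=G$. Apply Proposition 2 to $G_i$ for part (a), or Proposition 3 for part (b). Let $F_i$ be the graph set aside, $S_i$ the signed adjacency matrix of the rest, and $G_{i+1}$ the graph of edges with sign $+1$. Then
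$$2G_{i+1}=G_i-F_i+S_i,\qquad 2G_{i+1}\mathbf 1\le(1+\tau)G_i\mathbf 1.$$
Each round keeps at most three quarters of the edges, so $G_J$ is empty. Define $\widetilde G=\sum_{i<J}2^iF_i$. Telescoping gives
$$\widetilde G-G=\sum_{i<J}2^iS_i.$$
Moreover, $2^iD_{G_i}\preceq(1+\tau)^JD_G\preceq2D_G$. Summing the balance conditions proves both error bounds with constant $2J\tau=\varepsilon$. The number of edges and the cost are at most $J$ times those of one round. ∎

**Proof of Corollary 1.** We use the reduction to expanders of Spielman and Teng [24]. Binary expansion of the weights reduces the problem to $O(\log n)$ unweighted graphs.

The deterministic expander decomposition of [10] takes $(z+n)n^{o(1)}$ operations. It removes at most half of the edges of a graph so that every remaining component has conductance at least $\phi=n^{-o(1)}$. Repeating it on the removed edges partitions all the edges into such components. Their vertex counts sum to $O(n\log^2n)$.

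Apply Theorem 3(b) with accuracy $\varepsilon\phi^2/4$ to each component $H$ that has an edge. Its two conclusions give
$$\pm(\mathcal L_{\widetilde H}-\mathcal L_H)\preceq(\varepsilon\phi^2/2)D_H.$$
Both Laplacians annihilate $\mathbf 1$, so it suffices to compare them on vectors $x$ with $x^\top D_H\mathbf 1=0$. For these, Cheeger's inequality gives $(\phi^2/2)x^\top D_Hx\le x^\top\mathcal L_Hx$. Hence $\pm(\mathcal L_{\widetilde H}-\mathcal L_H)\preceq\varepsilon\mathcal L_H$, and we sum over the components with their weights.

Finally, $\varepsilon^{-1}\phi^{-2}\log n=n^{o(1)}$. If $L$ tends to infinity slowly enough, both $n^{1/L}$ and $\Lambda$ are $n^{o(1)}$. ∎

## 6 Analysis of the Rank-$k$ Approximation

### 6.1 Constructing a Substitute

Forming $XX^\top$ is too expensive, so we first thin each of its rank-one terms with an expander. This idea appears in derandomized squaring [22], and a Laplacian version of the next lemma is in [17].

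**Lemma 4.** *Let $a$ be a nonnegative vector with $p\ge1$ nonzero entries, and let $0<\varepsilon\le1/2$. In $\widetilde O(p\varepsilon^{-4})$ operations we can construct a symmetric nonnegative matrix $G$ with $O(p\varepsilon^{-4})$ nonzero entries such that $D_G=D_{aa^\top}$ and $\pm(G-aa^\top)\preceq\varepsilon D_G$.*

*Proof.* For every prime $\ell\equiv1\pmod{68}$, Lubotzky, Phillips and Sarnak [18] give an explicit $18$-regular Cayley graph on $N=\ell(\ell^2-1)/2$ vertices. All its eigenvalues except the largest are at most $2\sqrt{17}$ in absolute value. By the prime number theorem for arithmetic progressions, we can take $p\le N=O(p)$.

Let $M$ be the lowest power of its random-walk matrix for which this bound guarantees $\|M-\mathbf 1\mathbf 1^\top/N\|\le\varepsilon$. Since $(18/(2\sqrt{17}))^4>18$, each row of $M$ has $O(\varepsilon^{-4})$ nonzero entries.

Put $\alpha=\mathbf 1^\top a$. Walker's alias method [25] distributes the probability vector $a/\alpha$ among $N$ cells of mass $1/N$, with at most two indices in each cell. This gives a nonnegative matrix $R$ with $R\mathbf 1=a/\alpha$, $R^\top\mathbf 1=\mathbf 1/N$, and at most two nonzero entries per column.

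Set $G=\alpha^2NRMR^\top$. It has the stated sparsity, and $G\mathbf 1=\alpha a=aa^\top\mathbf 1$. Replacing $M$ by $\mathbf 1\mathbf 1^\top/N$ in its definition gives $aa^\top$. Hence, by Cauchy–Schwarz in each column of $R$,
$$|x^\top(G-aa^\top)x|\le\varepsilon\alpha^2N\|R^\top x\|^2\le\varepsilon\alpha\sum_ia_ix_i^2=\varepsilon\,x^\top D_Gx.\qquad∎$$

**Proof of Proposition 1.** We may assume $X\ne0$ and $r\ge2$. Let $S=XX^\top$ and $\varepsilon=\gamma/6$. We first find a diagonal scaling that relates row sums to $\|S\|$. With $p=\lceil\log r\rceil$, compute
$$\lambda=\|S^p\mathbf 1\|_\infty^{1/p},\qquad w=\sum_{i<p}(S/\lambda)^i\mathbf 1,$$
using products with $X$ and $X^\top$.

Since $S^p$ is symmetric and nonnegative, its largest row sum lies between $\|S\|^p$ and $\sqrt r\|S\|^p$. Thus $\|S\|\le\lambda\le2\|S\|$ and $1\le w_i\le p\sqrt r$. Also,
$$Sw=\lambda\bigl(w-\mathbf 1+(S/\lambda)^p\mathbf 1\bigr)\le\lambda w.$$
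With $\Omega=\operatorname{diag}(w)$ and $W=\Omega S\Omega$, this says that $D_W\preceq\lambda\Omega^2$.

Apply Lemma 4 to each nonzero column of $\Omega X$ and add the results. This gives $G$ with $O(z\varepsilon^{-4})$ nonzero entries, $D_G=D_W$, and $\pm(G-W)\preceq\varepsilon\lambda\Omega^2$.

Next, round the off-diagonal entries of $G$ down to multiples of $\theta=\varepsilon\lambda/r$. The rounding error $E$ is nonnegative with row sums at most $\varepsilon\lambda$, so $\pm E\preceq\varepsilon\lambda\Omega^2$. The entries of $G$ are at most $\lambda p^2r$. Binary expansion therefore writes the rounded off-diagonal part as $\sum_j2^j\theta G_j$ with $O(\log(r/\varepsilon))$ graphs $G_j$.

Replace each $G_j$ by the graph from Theorem 3, and keep the diagonal of $G$. This adds an error bounded by $\varepsilon D_G\preceq\varepsilon\lambda\Omega^2$. The resulting matrix $\widetilde W$ satisfies $\pm(\widetilde W-W)\preceq3\varepsilon\lambda\Omega^2$. Hence $Y=\Omega^{-1}\widetilde W\Omega^{-1}$ is symmetric and nonnegative, and
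$$\|Y-S\|\le3\varepsilon\lambda\le\gamma\|X\|^2.$$
The two parts of Theorem 3 give the two bounds on size and cost. ∎

### 6.2 The Gap-Free Bound

**Proof of Theorem 1.** Let $P=Q_0Q_0^\top$. By Proposition 1 and Lemma 1,
$$\begin{aligned}\|(I-P)A\|^2&=\|(I-P)AA^\top(I-P)\|\\&\le\|(I-P)Y\|+\gamma\sigma_1^2\\&\le(1+\gamma)(\sigma_{k+1}^2+\gamma\sigma_1^2)+\gamma\sigma_1^2\\&\le\sigma_{k+1}^2+4\gamma\sigma_1^2.\end{aligned}$$
Lemma 2(a) now gives part (a).

In part (b), $4\gamma\sigma_1^2\le\varepsilon\sigma_k^2/4$. If $\sigma_{k+1}\ge\sigma_k/2$, the claim follows from (a). Otherwise $\|(I-P)A\|^2\le\sigma_k^2/2$, and Lemma 2(b) applies with $(\sigma_{k+1}/\sigma_k)^{4q-2}\le2^{2-4q}\le\varepsilon$.

Step 1 costs $\widetilde O((z+d^2)\gamma^{-5})$. Step 2 costs $\widetilde O(d^2\gamma^{-4})+O(d^2k)$. Steps 3 and 4 cost $O((zk+dk^2)(q+1))$. ∎

### 6.3 Sparse Inputs

To avoid using $d$ starting vectors, we split the rows recursively. Fix an integer $b\ge2$.

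> **Algorithm 2** (Recursive start)
>
> Input: an integer $j\ge0$ and a square nonnegative $X$ with at most $b^j$ rows.
>
> 1. If $j=0$, return $Q=[1]$.
> 2. Split $X$ into at most $b$ nonempty row blocks $X_i$, each with at most $b^{j-1}$ rows.
> 3. For each $i$, compute a $(1/b)$-substitute $Y_i$ for $X_iX_i^\top$ by Proposition 1(b). Run the algorithm on $(j-1,Y_i)$ to obtain $Q_i$.
> 4. Let $\bar Q$ be block diagonal with blocks $Q_i$, and form $E=\bar Q^\top X$. Apply Lemma 1 to $EE^\top$ with $\gamma=1$ to obtain $V$. Return $Q=\bar QV$.

**Proposition 4.** *Suppose that $\|X\|\le\lambda$ and $\sigma_{k+1}(X)\le\lambda/b$. Then the output of Algorithm 2 has at most $k$ orthonormal columns, and*
$$\|(I-QQ^\top)X\|\le\eta_j\lambda,\qquad\text{where }\eta_j=10k\,b^{-2^{-j}}.$$

*Proof.* For $j=0$ the error is zero. For $j\ge1$ put $\lambda_i=2\|X_i\|^2+\lambda^2/b$. Then $\|Y_i\|\le\lambda_i$, and
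$$\sigma_{k+1}(Y_i)\le\lambda^2/b^2+\|X_i\|^2/b\le\lambda_i/b.$$
By induction,
$$\|(I-Q_iQ_i^\top)X_i\|^2\le\|(I-Q_iQ_i^\top)Y_i\|+\|X_i\|^2/b\le(\eta_{j-1}+1/b)\lambda_i.$$

Write $X=X'+X''$, where $X'$ is the rank-$k$ truncated SVD. The row spaces of $X'$ and $X''$ are orthogonal, so $\|X_i\|^2\le\|X_i'\|_F^2+\lambda^2/b^2$. Summing gives $\sum_i\|X_i\|^2\le(k+1/b)\lambda^2$, and hence $\sum_i\lambda_i\le4k\lambda^2$.

The squared norm of a matrix is at most the sum of the squared norms of its row blocks. Since $\eta_{j-1}\ge1/b$, we obtain
$$\|(I-\bar Q\bar Q^\top)X\|^2\le8k\eta_{j-1}\lambda^2.$$
Lemma 1 gives
$$\|(\bar Q\bar Q^\top-QQ^\top)X\|^2=\|(I-VV^\top)E\|^2\le2\sigma_{k+1}(E)^2\le2\lambda^2/b^2.$$
These two residuals have orthogonal ranges. The total squared error is therefore at most $10k\eta_{j-1}\lambda^2=\eta_j^2\lambda^2$. ∎

**Proof of Theorem 2.** Put $L=\lceil2/\delta\rceil$, and let $H$ be a large integer depending only on $\delta$. Define
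$$K_0=7\cdot2^H,\qquad b=\bigl\lceil\max\{d^{1/H},(21k\kappa)^{K_0}\}\bigr\rceil.$$
We will take $K\ge K_0$. Let $t\ge1$ be the least power of two with $\kappa^{2K_0t}\ge2b$. If $t=1$, then $\kappa^{K_0t}\le b$. Otherwise minimality gives $\kappa^{K_0t}<2b$. In both cases,
$$\kappa^{K_0t}\le b^2\qquad\text{and}\qquad t\le b.\tag{5}$$

All the error bounds are homogeneous, so we assume $\sigma_1=1$ in the analysis. Let $S=AA^\top$ and $\gamma=1/(6t^2b)$. Using Proposition 1(b), let $Z_0$ be a $\gamma$-substitute for $S$, and let $Z_{i+1}$ be a $\gamma$-substitute for $Z_i^2$.

The errors $\xi_i=\|Z_i-S^{2^i}\|$ satisfy $\xi_0\le\gamma$, and $\xi_{i+1}\le3\xi_i+4\gamma$ whenever $\xi_i\le1$. By induction,
$$\xi_i+2\gamma\le3^{i+1}\gamma\le1/(2b)\qquad\text{for }i\le\log t.$$
Also $\sigma_{k+1}(S^t)\le\kappa^{-2K_0t}\le1/(2b)$. Thus $X=Z_{\log t}$ satisfies $\|X\|\le2$ and $\sigma_{k+1}(X)\le1/b$.

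Run Algorithm 2 on $(H,X)$, which is allowed because $d\le b^H$. Let $P$ be the projection onto the span of its output. Proposition 4 with $\lambda=2$, the definition of $b$, and (5) give
$$\|(I-P)S^t\|\le20k\,b^{-7/K_0}+\frac1{2b}\le21k\,b^{-7/K_0}\le b^{-6/K_0}\le\kappa^{-3t}.$$
By (1),
$$\|(I-P)A\|^2\le\|(I-P)S\|\le\kappa^{-3}\le\sigma_k^2/2.$$
Since $\sigma_{k+1}\le\sigma_k/2$, Lemma 2(b) shows that $\lceil1+\log(1/\varepsilon)\rceil$ steps of subspace iteration reach the required accuracy. They cost $O(zk^2\log(2/\varepsilon))$.

It remains to bound the cost of the start. Every substitute has accuracy parameter at least $1/(6b^3)$. We may therefore use one bound $\Lambda=(b\log(2z))^{O(4^L)}$ in all calls to Proposition 1(b). Computing $X$ costs $O(z\Lambda+d^{1+1/L}\Lambda^2\log t)$.

Every $r\times r$ matrix passed to Algorithm 2 has at most $rd^{1/L}\Lambda$ nonzero entries. Apart from recursive calls, the work on it is $rd^{1/L}\Lambda^{O(1)}$, because $E$ has at most $bk\le b^2$ rows. At each of the $H+1$ depths, the sizes $r$ sum to $d$. The total cost is therefore at most
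$$(H+1)\,z^{1+1/L}\,(b\log(2z))^{O(4^L)}.$$
Finally, $b\le2z^{1/H}(21k\kappa)^{K_0}$. Take $H$ to be a sufficiently large multiple of $\lceil4^L/\delta\rceil$, and then $K$ to be a sufficiently large multiple of $4^LK_0$. This gives the stated bound. ∎

## 7 Summary and Future Research

For nonnegative matrices, the random start of subspace iteration can be replaced by a deterministic one computed from a sparse substitute for $AA^\top$. The resulting bound needs neither separability nor a gap. For fixed accuracy and bounded $\sigma_1/\sigma_k$, relative error is reached in $\widetilde O(dmk)$ operations. Three questions remain.

- Can the polynomial dependence on $\sigma_1/\sigma_k$ be removed? This is tied to the problem for matrices with arbitrary signs. For any real $X$, the all-ones matrix $J$ and large $c$, the matrix $\begin{bmatrix}cJ+X&cJ-X\\cJ-X&cJ+X\end{bmatrix}$ is nonnegative and orthogonally equivalent to $\operatorname{diag}(2cJ,2X)$.

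- Theorem 1 has a cost term $d^2$, while Theorem 2 needs a gap. We do not know whether a gap-free bound can be attained deterministically in $z^{1+o(1)}$ operations for fixed rank and accuracy.

- Proposition 3 squares the required accuracy at every level, which prevents our proof from reaching $\widetilde O(n)$ edges. It would be useful to reach that size in deterministic almost linear time.

## Appendix: Proof of Lemma 2

For (a), let $R$ be the orthogonal projection onto the range of $A^\top P_q$. Then $P_qA(I-R)=0$, and $AR$ has the same range as $P_{q+1}$. Hence
$$\rho_{q+1}\le\|A(I-R)\|=\|(I-P_q)A(I-R)\|\le\rho_q.$$

For (b), write $A=U_k\Sigma_kV_k^\top+T$, where the first term is the rank-$k$ truncated SVD. Since $U_k=AV_k\Sigma_k^{-1}$, we have $\|(I-P_0)U_k\|^2\le1/2$. Thus $Q_0$ has exactly $k$ columns, and $G_1=U_k^\top Q_0$ satisfies $\sigma_k(G_1)^2\ge1/2$.

The matrix $G_2=Q_0-U_kG_1$ satisfies $G_2^\top G_2=I-G_1^\top G_1$, so $\|G_2G_1^{-1}\|\le1$. Now
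$$(AA^\top)^qQ_0\,G_1^{-1}\Sigma_k^{1-2q}V_k^\top=U_k\Sigma_kV_k^\top+E,\qquad E=(TT^\top)^qG_2G_1^{-1}\Sigma_k^{1-2q}V_k^\top.$$
The columns of the left side lie in the range of $P_q$, and $T$ and $E$ have orthogonal row spaces. Therefore
$$\rho_q^2\le\|T-E\|^2\le\|T\|^2+\|E\|^2\le\sigma_{k+1}^2+\sigma_{k+1}^{4q}\sigma_k^{2-4q}.\qquad∎$$
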